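# The price of pointwise adaptation in deconvolution

Claude

*Autonomous unpublished manuscript*

We consider estimating a function at a point from its convolution with a known kernel, observed in white noise on $\mathbb R^m$. The function lies in an $L_p$ Sobolev ball whose smoothness, radius and index $p$ are unknown. For an arbitrary kernel we characterize, up to subpolynomial factors, the best accuracy on the whole Sobolev scale that is compatible with adaptation over Hölder balls, and we construct estimators attaining it. For isotropic kernels in dimension $m\ge2$ this accuracy is explicit. In contrast with the classical cases, the price of adaptation can be a power of the noise level. This happens for out-of-focus blur, for a general class of kernels with curved Fourier zero sets, and for a density on the line whose Fourier transform has a polynomial lower bound. For a rectangular aperture the price is at most a power of the logarithm.

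*Keywords:* adaptive estimation; deconvolution; out-of-focus blur; rates of convergence; Sobolev classes

## 1. Introduction

Let $K$ be a known real function on $\mathbb R^m$ with $\|K\|_1\le1$, and write $Kf=K*f$. The observation is

$$\mathrm dy(t)=(Kf)(t)\,\mathrm dt+\varepsilon\,\mathrm dW(t),\qquad t\in\mathbb R^m,\tag{1}$$

where $\mathrm dW$ is Gaussian white noise and $\varepsilon$ is known. We wish to estimate $f(0)$ when $f$ has $s$ derivatives in $L_p$, with $s$ and $p$ unknown. The question is how much accuracy is lost by not knowing them.

Goldenshluger (1999) studied this question for $m=1$. Under a polynomial lower bound on $|\hat K|$ he built an estimator that loses a logarithmic factor against the classical rate, and he showed that it is optimal for Green's functions. For exponentially decaying $\hat K$ he showed that nothing is lost. Later work covers other smoothness classes and higher dimensions (Butucea and Comte 2009; Comte and Lacour 2013), and transforms with periodic zeros (Belomestny and Goldenshluger 2021; Goldenshluger and Kim 2021). The picture emerging from this literature is the same as for direct observations (Lepskii 1991): pointwise adaptation costs at most a logarithm.

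There is also an abstract theory. Cai and Low (2005) express the price of adaptation between two convex classes through a between-class modulus of continuity. They show that it can be a power of $\varepsilon$, for example when each class prescribes different smoothness on the two sides of the point. Juditsky and Nemirovski (2020) compute nearly minimax estimators over finite unions of convex sets from indirect data. These results do not say what happens on the ordinary Sobolev scale for a given kernel.

We prove the following.

1. For every kernel, the best rates available to estimators that adapt over Hölder balls are those of linear filters with controlled $L_1$ norm. One estimator attains these rates simultaneously for all $s$ and all $p\in[1,\infty]$ (Theorems 1 and 2).
2. For every isotropic kernel with $\int K\ne0$ in dimension $m\ge2$, the adaptive rate is explicit and depends on $(s,p)$ only through $s-m/p$. The minimax rate may be much faster (Theorem 3).
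3. The price is a power of $\varepsilon$ for the uniform density on a ball, and for a density on the line satisfying Assumptions K1 and K2 of Goldenshluger (1999). Under a mild non-degeneracy condition, one curved piece of the zero set of $\hat K$ already forces a polynomial price (Theorems 4 and 5).
4. For the uniform density on a cube, and for related product kernels, the price is at most a power of the logarithm (Theorem 6).

For example, let $K$ be uniform on a disc in the plane, the standard model of an image out of focus. The minimax rate on the unit ball of $H^2$ is $\varepsilon^{2/7}$. An estimator that is nearly minimax on the Hölder balls cannot do better there than $\varepsilon^{2/11+o(1)}$, and this exponent is attained.

The reason is that a function which is nearly invisible through this blur consists of a narrow peak surrounded by faint rings. The $L_2$ constraint excludes it because of the rings, and the Hölder constraint excludes it because of the peak. If we do not know which constraint holds, the peak can be placed in the first class and minus the rings in the second. The data cannot tell these two functions apart.

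Several tools are borrowed. The combination of the linear functional strategy with intersection of confidence intervals follows Goldenshluger (1999) and Goldenshluger and Nemirovski (1997). Zeros are handled by a ridge, as in Hall and Meister (2007). The lower bounds use two points from different classes, as in Cai and Low (2005), together with the classical $(L_1,L_\infty)$ truncation (Bergh and Löfström 1976). Related obstructions to simultaneous control in two norms appear in Bourgain (1987) and Cohen, Dahmen and DeVore (2009).

Our smoothness classes are global. We do not optimize powers of logarithms, and adaptive rates are identified up to factors $\varepsilon^{o(1)}$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. Construction of estimator

Functions of $t$ are real, $\hat f(\lambda)=\int f(t)e^{-2\pi i\lambda\cdot t}\mathrm dt$, and $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$. We put $\ell=\ln(1/\varepsilon)$. The constants $c,C>0$ may depend on $m$, $K$ and the smoothness indices, but not on $\varepsilon$, $j$, $L$ or $\Lambda$. Throughout, $\varepsilon$ is small enough in terms of $m,K,s,p$.

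Define

$$w=\frac{\varepsilon^2}{|\hat K|^2+\varepsilon^2},\qquad \sigma(\varphi)^2=\int|\hat\varphi|^2w,\qquad \sigma^*(f)^2=\int\frac{|\hat f|^2}{w}=\frac{\|Kf\|_2^2}{\varepsilon^2}+\|f\|_2^2 .$$

Since $\varepsilon^2/2\le w\le1$, both $\sigma$ and $\sigma^*$ are equivalent to the $L_2$ norm. They are dual to each other.

For $\varphi\in L_2$ let $X(\varphi)=\int h\,\mathrm dy$, where $\hat h=\hat\varphi\hat K/(|\hat K|^2+\varepsilon^2)$.

**Lemma 1.** *If $\|f\|_2\le1$, then $X(\varphi)$ is a Gaussian estimate of $\langle f,\varphi\rangle$ whose absolute bias and standard deviation are both at most $\sigma(\varphi)$.*

*Proof.* The bias is $-\int\hat f\,\overline{\hat\varphi}\,w$ and the variance is $\int|\hat\varphi|^2w(1-w)$. Apply the Cauchy–Schwarz inequality and $w\le1$. □

Fix a smooth, radial, radially non-increasing function $\chi$ that equals $1$ for $|\lambda|\le3/4$, equals $1/2$ for $|\lambda|=1$, and vanishes for $|\lambda|\ge3/2$. Put

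$$\hat\theta_0=\chi,\qquad \hat\theta_j(\lambda)=\chi(2^{-j}\lambda)-\chi(2^{1-j}\lambda)\quad(j\ge1).$$

Let $S_0=\{|\lambda|\le1\}$ and $S_j=\{2^{j-1}<|\lambda|\le2^j\}$. The $\hat\theta_j$ are non-negative and sum to one. Each $\hat\theta_j$ is at least $1/2$ on $S_j$ and is supported in $S_{j-1}\cup S_j\cup S_{j+1}$. Terms with index $-1$ are omitted.

Set $\tilde\theta_j=\theta_{j-1}+\theta_j+\theta_{j+1}$. Its transform equals one on the support of $\hat\theta_j$. We have $\Lambda_0:=\sup_j\|\theta_j\|_1\in[1,\infty)$ and $\|\theta_j\|_\infty\le C2^{jm}$.

At frequency scale $2^j$ we want to estimate $\langle f,\theta_j\rangle$ with error $u$. To do so we give up a part $\rho$ of $\theta_j$. For a design parameter $\Lambda\ge\Lambda_0$, this part is chosen by the convex program

$$b_j(u)=\min\{\|\rho\|_\infty:\ \|\rho\|_1\le\Lambda,\ \ \sigma(\theta_j-\rho)\le u\}.\tag{2}$$

The choice $\rho=\theta_j$ is feasible, so

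$$b_j(u)\le C2^{jm},\tag{3}$$

with $C$ depending only on $m$. The sets $\{\|\rho\|_1\le\Lambda,\ \|\rho\|_\infty\le b\}$ are weakly compact in $L_2$, so a minimizer $\rho_{j,u}$ exists. The function $b_j$ is non-increasing.

Let $J=\lceil\ell^2\rceil$, $\kappa=15\ell^{3/2}$ and $U=\{2^i\varepsilon:i\ge0\}\cap[\varepsilon,1/\varepsilon]$. For $u\in U$ define

$$\varphi_u=\sum_{j=0}^J\tilde\theta_j*(\theta_j-\rho_{j,u}),\qquad I_u=[X(\varphi_u)-2\kappa u,\ X(\varphi_u)+2\kappa u].$$

Let $\hat u$ be the least $u\in U$ for which the intervals $I_{u'}$, $u'\ge u$, have a common point. The estimator $T_\Lambda$ is $X(\varphi_{\hat u})$ truncated to $[-1/\varepsilon,1/\varepsilon]$. It depends only on $K$, $\varepsilon$, $\Lambda$ and the data.

## 3. Pointwise adaptive deconvolution

For $1\le p\le\infty$, $q=s-m/p>0$ and $\varepsilon\le L\le1$, let

$$W_p^s(L)=\{f\text{ continuous}:\ \|f\|_{s,p}\le L,\ \|f\|_2\le1\}.$$

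The bound on $\|f\|_2$ allows us to include kernels whose transforms vanish.

Here $\|\cdot\|_{s,\infty}$ is the Hölder norm and $\|f\|_{s,2}^2=\int|\hat f|^2\langle\lambda\rangle^{2s}$. For other $p$, any of the usual Sobolev or Besov norms may be taken. We use only the standard inequalities

$$\|\theta_j*f\|_p\le C2^{-js}\|f\|_{s,p},\qquad \|g\|_{s,p}\le C2^{js}\|g\|_p\ \text{ if }\operatorname{supp}\hat g\subset\{|\lambda|\le2^{j+2}\}.\tag{4}$$

By Young's inequality, $|\langle f,\theta_j\rangle|\le CL2^{-jq}$ on $W_p^s(L)$. Hence $f(0)=\sum_j\langle f,\theta_j\rangle$ and $|f(0)|\le CL$.

The maximal and minimax risks are

$$\mathcal R(T,F)=\sup_{f\in F}\big[\mathrm E_f|T-f(0)|^2\big]^{1/2},\qquad \mathcal R^*(F)=\inf_T\mathcal R(T,F).$$

The symbols $\varepsilon^{\pm o(1)}$ refer to $\varepsilon\to0$ with $(s,p)$ fixed, uniformly in $L\in[\varepsilon,1]$. We call $T=T_\varepsilon$ *fully adaptive* if

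$$\mathcal R(T,W_p^s(L))\le\varepsilon^{-o(1)}\mathcal R^*(W_p^s(L))$$

for all $(s,p)$, and *Hölder adaptive* if this holds for all $(s,\infty)$. Both notions allow any logarithmic loss.

### 3.1. Arbitrary kernel

With the convention $0^{1/\infty}=0$, define

$$\psi_\Lambda(s,p,L)=\inf\{u\ge\varepsilon:\ L2^{-js}b_j(u)^{1/p}\le u\ \text{ for all }j\ge0\}.\tag{5}$$

By monotonicity, the inequalities in (5) hold for every $u>\psi_\Lambda$. By (3), $\psi_\Lambda\le CL$.

**Theorem 1.** *For every $K$, every $\Lambda\ge\Lambda_0$ and all $(s,p,L)$,*

$$\mathcal R(T_\Lambda,W_p^s(L))\le C\inf_{u\ge\varepsilon}\Big\{\ell^{3/2}u+\Lambda L\sum_{j\ge0}2^{-js}b_j(u)^{1/p}\Big\}\le C\Lambda\ell^{3/2}\psi_\Lambda(s,p,L).$$

If $|\hat K|\ge c\exp(-C|\lambda|^\alpha)$, taking $\Lambda=\Lambda_0$ and $u=\sqrt\varepsilon$ gives the rate $\ell^{-q/\alpha}$ found by Goldenshluger (1999).

The next theorem shows that the $L_1$ constraint in (2) is forced on every estimator that behaves reasonably on Hölder balls.

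**Theorem 2.** *Let $K$ be arbitrary, $0<s'\le q$ and $A\ge1$. Suppose that*

$$\mathcal R(T,W_\infty^{s'}(L'))\le AL'\qquad\text{for all }L'\in[\varepsilon,1].\tag{6}$$

*Then, for $\Lambda\ge C_1A\varepsilon^{-s'/q}$,*

$$\mathcal R(T,W_p^s(L))\ge cA^{-1}\psi_\Lambda(s,p,L).$$

*Here $C_1\ge\Lambda_0$ depends only on $(m,s')$, and $c$ depends only on $(m,s,p)$.*

To interpret these bounds we need some elementary facts about minimax risks. Put

$$v_j^2=\int_{S_j}w,\qquad H(q,L)=\max_{j\ge0}\min\{v_j,\ L2^{-jq}\}.$$

The quantity $H$ is the usual balance of bias and noise for a kernel estimator with a ridge.

**Lemma 2.** *For every $K$,*

$$\psi_\Lambda(s,p,L)\le CH(q,L),\qquad H(q,L)\le C\mathcal R^*(W_\infty^q(L)),\tag{7}$$

$$\mathcal R^*(W_2^s(L))^2\asymp\int\min\{\varepsilon^2|\hat K(\lambda)|^{-2},\ L^2\langle\lambda\rangle^{-2s}\}\,\mathrm d\lambda.\tag{8}$$

Formula (8) is an instance of the classical theory of linear functionals (Donoho 1994).

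**Corollary 1.** *Let $K$ be arbitrary.*

*(a) If $\Lambda=\varepsilon^{-o(1)}$, then $T_\Lambda$ is Hölder adaptive.*

*(b) For every Hölder adaptive $T$ there is a single $\Lambda=\varepsilon^{-o(1)}$ such that, for all $(s,p)$,*

$$\mathcal R(T_\Lambda,W_p^s(L))\le\varepsilon^{-o(1)}\psi_\Lambda(s,p,L)\le\varepsilon^{-o(1)}\mathcal R(T,W_p^s(L)).$$

*(c) A fully adaptive estimator exists if and only if, for some $\Lambda=\varepsilon^{-o(1)}$, one has $\psi_\Lambda(s,p,L)\le\varepsilon^{-o(1)}\mathcal R^*(W_p^s(L))$ for all $(s,p)$.*

Thus every Hölder adaptive estimator is matched by some $T_\Lambda$ on all the classes at once.

### 3.2. Isotropic kernels

Define $r_j$ by $\hat r_j=v_j^{-2}w\,1_{S_j}$. Then

$$r_j(0)=\|r_j\|_\infty=1,\qquad\sigma^*(r_j)=1/v_j,\qquad\langle r_j,\theta_j\rangle\ge1/2.\tag{9}$$

**Assumption D.** *There are $k\ge1$ and $D<\infty$ such that $|\{t:|r_j(t)|>\eta\}|\le D\eta^{-k}2^{-jm}$ for all $j$, $\varepsilon$ and $0<\eta\le1$.*

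If Assumption D holds for some $k$, it holds for every larger $k$.

**Lemma 3.** *If $m\ge2$, $|\hat K|$ is radial and $\hat K(0)\ne0$, then Assumption D holds with $k=2m/(m-1)$.*

*Proof.* The Fourier transform of the uniform distribution on the unit sphere is $O(|t|^{-(m-1)/2})$. In polar coordinates this gives

$$|r_j(t)|\le C|t|^{-(m-1)/2}\int|\lambda|^{-(m-1)/2}\hat r_j(\lambda)\,\mathrm d\lambda\le C(2^j|t|)^{-(m-1)/2}.$$

The second inequality is immediate for $j\ge1$. For $j=0$, note that $w\le C\varepsilon^2$ near the origin and $v_0^2\ge c\varepsilon^2$, so the probability density $\hat r_0$ is uniformly bounded there. Hence $\{|r_j|>\eta\}$ lies in a ball of radius $C2^{-j}\eta^{-2/(m-1)}$. □

**Theorem 3.** *Let Assumption D hold.*

*(a) One has $c\Lambda^{-k}H(q,L)\le\psi_\Lambda(s,p,L)\le CH(q,L)$. Consequently, for every Hölder adaptive $T$,*

$$\mathcal R(T,W_p^s(L))\ge\varepsilon^{o(1)}H(q,L),\qquad\text{while}\qquad\mathcal R(T_{\Lambda_0},W_p^s(L))\le C\ell^{3/2}H(q,L).$$

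*(b) If $p>k$, then $\mathcal R^*(W_p^s(L))\ge cH(q,L)$.*

*(c) If $p<k$ and $s'>q$, then*

$$\mathcal R^*\big(W_p^s(1)\cup W_\infty^{s'}(1)\big)\ge cH(q',1),\qquad q'=\frac pk\,q+\Big(1-\frac pk\Big)s'.$$

For isotropic kernels, no condition on the decay of $\hat K$ or on its zeros away from the origin is needed. By (b), the price is at most $C\ell^{3/2}$ when $p>2m/(m-1)$. For $p=2$ it is, up to $\varepsilon^{o(1)}$, the ratio of $H$ to the risk in (8).

### 3.3. Kernels with a polynomial price

We first construct a kernel on the line. Let $\beta$ be smooth and even, with $0\le\beta\le1$, $\beta=1$ on $[-1/8,1/8]$ and $\beta=0$ outside $[-1/4,1/4]$. Put

$$G(\lambda)=\frac1{1+4\pi^2\lambda^2}\Big[1-\sum_{n\ge2}(1-n^{-4})\beta(|\lambda|-n^2)\Big].$$

This is the transform of the Laplace density, lowered near the perfect squares.

**Lemma 4.** *There is a probability density $K$ on $\mathbb R$ with $\hat K\asymp G$. In particular, $c\langle\lambda\rangle^{-4}\le\hat K(\lambda)\le C\langle\lambda\rangle^{-2}$.*

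*Proof.* By two integrations by parts, the $n$th correction has inverse transform $O(n^{-4}(1+t^2)^{-1})$. So the inverse transform $\check G$ satisfies $|\check G|\le C(1+t^2)^{-1}$.

Let $P$ be the convolution of the Fejér and Cauchy densities, with $\hat P=(1-|\lambda|)_+e^{-2\pi|\lambda|}$. Then $P\ge c(1+t^2)^{-1}$. For large $a$, the function $K=(\check G+aP)/(1+a)$ has the required properties. □

Consider two kernels, with the following exponents.

| Kernel | $\gamma(q)$ | $\gamma_2(q)$ |
|---|---|---|
| (A) Uniform density on the unit ball, $m\ge2$ | $\dfrac{2q}{4q+3m+1}$ | $\min\Big\{\dfrac{2q}{2q+2m+1},\dfrac12\Big\}$ |
| (B) Density of Lemma 4, $m=1$ | $\dfrac{4q}{4q+17}$ | $\min\Big\{\dfrac{2q}{2q+5},\dfrac{4q+1}{4q+18}\Big\}$ |

In both cases $\gamma_2(q)>\gamma(q)$ for every $q>0$.

**Theorem 4.** *For kernels (A) and (B),*

$$\mathcal R^*(W_\infty^q(1))=\varepsilon^{\gamma(q)+o(1)},\qquad\mathcal R^*(W_2^{q+m/2}(1))=\varepsilon^{\gamma_2(q)+o(1)}.$$

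*If $\mathcal R(T,W_\infty^{s'}(1))\le\varepsilon^{\gamma(s')+o(1)}$ for every $s'>0$, then for all $(s,p)$*

$$\mathcal R(T,W_p^s(1))\ge\varepsilon^{\gamma(s-m/p)+o(1)}.$$

*The estimator $T_{\Lambda_0}$ attains this bound for all $(s,p)$.*

The price on $W_2^{q+m/2}(1)$ is therefore $\varepsilon^{\gamma(q)-\gamma_2(q)+o(1)}$. Only balls of radius one are involved here.

Two fixed classes already produce a polynomial loss. For the disc in the plane, the minimax exponents of $W_2^2(1)$ and $W_\infty^2(1)$ are $2/7$ and $4/15$. By Theorem 3(c), the minimax risk on their union is at least $c\varepsilon^{3/13}$, which is polynomially larger than both.

Rotational symmetry is not needed for a polynomial price.

**Assumption Z.** *The dimension is $m\ge2$, $K$ is even, $\hat K\in C^\infty$, and for some $a\ge m$*

$$|\{|\lambda|\le N:|\hat K(\lambda)|\le\tau\}|\le CN^a\tau\qquad(N\ge1,\ \tau>0).$$

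**Theorem 5.** *Let Assumption Z hold. Suppose that at some zero $\lambda_0$ of $\hat K$ one has $\nabla\hat K(\lambda_0)\ne0$ and the zero set has a non-zero principal curvature. Then, for $s>a$ and every Hölder adaptive $T$,*

$$\mathcal R^*(W_2^s(\sqrt\varepsilon))\le C\varepsilon^{3/4},\qquad\mathcal R(T,W_2^s(\sqrt\varepsilon))\ge\varepsilon^{1/2+o(1)}.$$

In particular, if Assumption Z holds and all zeros are simple, a fully adaptive estimator can exist only if the zero set is empty or a union of hyperplanes.

### 3.4. Kernels with a logarithmic price

**Assumption P.** *For some non-negative $\alpha_0,\dots,\alpha_m$ and $\nu_1,\dots,\nu_m$,*

$$|\hat K(\lambda)|\asymp\langle\lambda\rangle^{-\alpha_0}\prod_{i=1}^m\langle\lambda_i\rangle^{-\alpha_i}\Big|\frac{\sin\pi\lambda_i}{\pi\lambda_i}\Big|^{\nu_i}.$$

This covers the usual ordinary smooth kernels, the uniform density on a cube, and tensor products of cardinal B-splines.

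**Theorem 6.** *Let Assumption P hold, and let $\Lambda=C_2\ell^{3m}$ with $C_2=C_2(K,m)$ large enough. Then, for all $(s,p,L)$,*

$$\mathcal R(T_\Lambda,W_p^s(L))\le C\ell^{6m+3/2}\,\mathcal R^*(W_p^s(L)).$$

Thus full adaptation is possible for a square aperture and impossible for a round one.

## 4. Proofs

We repeatedly use the following two-point bound. If $\|K(f_1-f_2)\|_2\le\varepsilon$, and in particular if $\sigma^*(f_1-f_2)\le1$, then for every $T$

$$\max_{i=1,2}\big[\mathrm E_{f_i}|T-f_i(0)|^2\big]^{1/2}\ge\tfrac14|f_1(0)-f_2(0)|.\tag{10}$$

Indeed, the two laws are at total variation distance less than $1/2$. Under one of them the error is therefore at least $|f_1(0)-f_2(0)|/2$ with probability at least $1/4$.

Applying (10) to the pair $c\varepsilon\theta_0$, $0$, and considering the estimator $T=0$, we obtain

$$c\varepsilon\le\mathcal R^*(W_p^s(L))\le CL.\tag{11}$$

### 4.1. Proof of Theorem 1

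Let $f\in W_p^s(L)$. Since $\tilde\theta_j*\theta_j=\theta_j$,

$$f(0)-\langle f,\varphi_u\rangle=\sum_{j\le J}\langle\tilde\theta_j*f,\rho_{j,u}\rangle+\sum_{j>J}\langle f,\theta_j\rangle .$$

For the conjugate exponent $p'$ we have $\|\rho_{j,u}\|_{p'}\le\Lambda b_j(u)^{1/p}$. Also $2^{-Jq}\le C\varepsilon$. By (4),

$$|f(0)-\langle f,\varphi_u\rangle|\le B(u):=C\Big(\varepsilon+\Lambda L\sum_j2^{-js}b_j(u)^{1/p}\Big),$$

and $B$ is non-increasing.

The transforms of the $\tilde\theta_j$ lie in $[0,1]$ and sum to at most $3$. The Cauchy–Schwarz inequality gives $\sigma(\varphi_u)^2\le3(J+1)u^2\le9\ell^2u^2$.

Let $\Omega$ be the event that each $X(\varphi_u)$, $u\in U$, lies within $4\sqrt\ell$ standard deviations of its mean. Then $\mathrm P(\Omega^c)\le C\ell\varepsilon^8$. On $\Omega$, Lemma 1 gives $|X(\varphi_u)-\langle f,\varphi_u\rangle|\le\kappa u$ for all $u\in U$.

Fix $u\ge\varepsilon$ and put $v=\max\{u,B(u)/\kappa\}$. For small $\varepsilon$ we have $|f(0)|\le1/\varepsilon$. So truncation does not increase the error, and the error is always at most $2/\varepsilon$. If $v>\max U$, this is at most $4v$.

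Otherwise choose $u_+\in U\cap[v,2v]$. On $\Omega$, every $I_{u'}$ with $u'\ge u_+$ contains $f(0)$, because $B(u')\le B(u)\le\kappa u'$. Hence $\hat u\le u_+$, and $I_{\hat u}$ meets $I_{u_+}$. It follows that

$$|X(\varphi_{\hat u})-f(0)|\le2\kappa\hat u+4\kappa u_+\le12\kappa v .$$

The event $\Omega^c$ contributes at most $C\varepsilon$ to the risk. This proves the first inequality.

For the second, take $u=2\psi_\Lambda$. By (3) and (5),

$$L\sum_j2^{-js}b_j(u)^{1/p}\le\sum_j\min\{u,C2^{-jq}\}\le C\ell u.\qquad\square$$

### 4.2. Proof of Theorem 2

We convert the optimal value of (2) into a nearly invisible function. That function is split into a part of small $L_1$ norm and a part of small amplitude. Translation invariance then controls the first part in every $L_p$.

If $\psi_\Lambda\le C_3A\varepsilon$, where $C_3\ge2$ is fixed below, the result follows from (11). Otherwise put $u=\psi_\Lambda/2\ge\varepsilon$. By (5) there is a $j$ with

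$$L2^{-js}b_j(u)^{1/p}>u.\tag{12}$$

Thus $b:=b_j(u)/2>0$. By (3), $2^{jq}\le C/\varepsilon$. Since $s'\le q$, this gives $2^{js'}\le C\varepsilon^{-s'/q}$, with $C$ depending only on $m$.

*Separation.* The sets

$$P=\{\rho:\|\rho\|_1\le\Lambda,\ \|\rho\|_\infty\le b\},\qquad Q=\{\varphi:\sigma(\varphi)\le u\}$$

are convex, symmetric and weakly compact in $L_2$. By (2), $\theta_j\notin P+Q$. The Hahn–Banach theorem gives $g\in L_2$ with

$$1=\langle g,\theta_j\rangle>\sup_{\rho\in P}\langle g,\rho\rangle+u\sigma^*(g).\tag{13}$$

Let $E=\{|g|>1/\Lambda\}$. If $E$ contained a set $E'$ of measure $\Lambda/b$, then $\rho=b\,\mathrm{sign}(g)1_{E'}$ would contradict (13). Hence $b\,\mathrm{sign}(g)1_E\in P$, and (13) gives $\int_E|g|\le1/b$.

*Splitting.* Put $g_1=\theta_j*(g1_E)$ and $g_2=\theta_j*(g1_{E^c})$. Since $0\le\hat\theta_j\le1$ and $\|g\|_2\le\sigma^*(g)\le1/u$,

$$\|g_1\|_1\le\frac{\Lambda_0}b,\qquad\|g_2\|_\infty\le\frac{\Lambda_0}\Lambda,\qquad\|g_i\|_2\le\frac1u,\qquad\sigma^*(g_1+g_2)\le\frac1u .\tag{14}$$

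The sum $g_1+g_2$ is continuous, vanishes at infinity and equals $1$ at the origin. Translate both functions so that $|g_1+g_2|$ is maximal at the origin, and divide both by the value of the sum there. That value has modulus at least one, so (14) is preserved. We now also have

$$\|g_1+g_2\|_\infty=(g_1+g_2)(0)=1.$$

Therefore $\|g_1\|_\infty\le2$ and $\|g_1\|_p\le2(\Lambda_0/b)^{1/p}$. By (4) and (12),

$$\|g_1\|_{s,p}\le CL/u,\qquad\|g_2\|_{s',\infty}\le C(m,s')\,\varepsilon^{-s'/q}/\Lambda\le\frac1{8A},$$

where the last inequality fixes $C_1$.

*Testing.* Choose $c_1=c_1(m,s,p)\le1$ so small that $c_1u\le1$ and $f_1=c_1ug_1\in W_p^s(L)$. Let $f_2=-c_1ug_2$ and $L'=c_1u/(8A)$. With $C_3=16/c_1$ we have $L'\in[\varepsilon,1]$, and $f_2\in W_\infty^{s'}(L')$.

By (6), the risk of $T$ at $f_2$ is at most $c_1u/8$. But $\sigma^*(f_1-f_2)\le1$ and $f_1(0)-f_2(0)=c_1u$. By (10), the risk at $f_1$ is at least $c_1u/4$. □

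### 4.3. Proofs of Lemma 2 and Corollary 1

Write $H=H(q,L)$, and note that $H\ge\min\{v_0,L\}\ge c\varepsilon$. If $L2^{-(j+1)q}\le H$, then (3) gives $L2^{-js}b_j(u)^{1/p}\le CH$ for every $u$. Otherwise $v_i\le H$ for all $i\le j+1$, so $\sigma(\theta_j)\le\sqrt3H$ and $b_j(\sqrt3H)=0$. Hence $\psi_\Lambda\le CH$.

Let $j$ attain the maximum defining $H$. By (4) and (9), the function $f=cHr_j$ belongs to $W_\infty^q(L)$ and satisfies $\sigma^*(f)\le1$. Applying (10) to $f$ and $0$ completes (7).

Let $\mu$ be the integrand in (8) and $I=\int\mu$. The function with transform $\mu/\sqrt I$ lies in $W_2^s(L)$, equals $\sqrt I$ at the origin, and satisfies $\|Kf\|_2\le\varepsilon$. This gives the lower bound.

For the upper bound, invert $\hat K$ on the set where the first term of the minimum is the smaller, and discard the other frequencies. The variance is at most $I$. By the Cauchy–Schwarz inequality, so is the squared bias. This proves Lemma 2.

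Part (a) of the corollary follows from Theorem 1 and (7).

For (b), let $T$ be Hölder adaptive. For each integer $n\ge1$, (11) shows that (6) holds with $s'=n^{-2}$ and some $A=A_n(\varepsilon)=\varepsilon^{-o(1)}$. Let $n=n(\varepsilon)\to\infty$ so slowly that $C_1(m,n^{-2})A_n(\varepsilon)\le\varepsilon^{-1/n}$, and put $\Lambda=\varepsilon^{-2/n}$. For fixed $(s,p)$ we eventually have $q\ge1/n$, and then $s'/q\le1/n$. Theorems 2 and 1 now give (b).

Necessity in (c) follows from (b), and sufficiency follows from Theorem 1. □

### 4.4. Proof of Theorem 3

We begin with a lower bound for the program (2).

**Lemma 5.** *Let $g\in L_2$ satisfy $\|g\|_\infty\le1$, $\langle g,\theta_j\rangle\ge1/4$ and $|\{|g|>\eta\}|\le V\eta^{-k}$ for $0<\eta\le1$. If $u\sigma^*(g)\le1/8$, then $b_j(u)\ge(16\Lambda)^{-k}/(16V)$.*

*Proof.* For every feasible $\rho$,

$$\tfrac18\le\langle g,\theta_j\rangle-u\sigma^*(g)\le\langle g,\rho\rangle\le\eta\Lambda+\|\rho\|_\infty V\eta^{-k}.$$

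Take $\eta=1/(16\Lambda)$. □

(a) Let $j$ attain $H=H(q,L)$. By (9) and Lemma 5, $b_j(u)\ge c\Lambda^{-k}2^{jm}$ for $u\le H/8$. For these $u$,

$$L2^{-js}b_j(u)^{1/p}\ge c\Lambda^{-k}L2^{-jq}\ge c\Lambda^{-k}H .$$

Hence $\psi_\Lambda\ge c\Lambda^{-k}H$. The remaining assertions follow from (7), Corollary 1(b) and Theorem 1.

(b) For $p>k$, integrating the bound in Assumption D gives $\|r_j\|_p\le C2^{-jm/p}$. For the same $j$ it follows that $cHr_j\in W_p^s(L)$, and (10) applies.

(c) Let $j$ attain $H'=H(q',1)$, and put $\eta=2^{-j(s'-q)p/k}$. Define

$$g_1=\tilde\theta_j*\big(r_j1_{\{|r_j|>\eta\}}\big),\qquad g_2=\tilde\theta_j*\big(r_j1_{\{|r_j|\le\eta\}}\big).$$

Then $g_1+g_2=r_j$ and $\|g_i\|_2\le\|r_j\|_2\le1/v_j$. Since $p<k$, Assumption D gives $\|g_1\|_p^p\le C\eta^{p-k}2^{-jm}$. By (4),

$$\|g_1\|_{s,p}\le C2^{jq}\eta^{1-k/p}=C2^{jq'},\qquad\|g_2\|_{s',\infty}\le C2^{js'}\eta=C2^{jq'}.$$

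So $cH'g_1\in W_p^s(1)$ and $-cH'g_2\in W_\infty^{s'}(1)$. Their difference $cH'r_j$ has $\sigma^*$-norm at most one. The result follows from (10). □

### 4.5. Proof of Theorem 4

Write $N=2^j$ and $M_j(\tau)=\int_{S_j}\min\{1,\tau^2|\hat K|^{-2}\}$. By the definition of $w$ and by (8),

$$v_j^2\asymp M_j(\varepsilon),\qquad\mathcal R^*(W_2^s(1))^2\asymp\sum_jN^{-2s}M_j(\varepsilon N^s).\tag{15}$$

*Kernel (A).* Here $\hat K(\lambda)$ is a constant multiple of $|\lambda|^{-m/2}J_{m/2}(2\pi|\lambda|)$. Let $Z$ be the set of positive zeros of $J_{m/2}(2\pi\,\cdot)$. These zeros are simple and their gaps tend to $1/2$. The standard asymptotics of the Bessel function and its derivative give

$$|\hat K(\lambda)|\asymp\langle\lambda\rangle^{-\alpha}\operatorname{dist}(|\lambda|,Z),\qquad\alpha=(m+1)/2 .$$

Since $\int_0^1\min\{1,z^2/x^2\}\,\mathrm dx\asymp\min\{1,z\}$, we obtain

$$M_j(\tau)\asymp N^m\min\{1,\tau N^\alpha\}$$

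for $j\ge j_0(m)$. The upper bound holds for all $j$.

The maximum defining $H(q,1)$ is thus attained, up to constants, at $N=\varepsilon^{-1/(2q+m+\alpha)}$. So $H(q,1)\asymp\varepsilon^{\gamma(q)}$.

For $s=q+m/2$, the sum in (15) is of order $\sum_j\min\{N^{-2q},\varepsilon N^{m+\alpha-s}\}$. This is of order $\varepsilon^{2q/(s+\alpha)}$, $\varepsilon\ell$ or $\varepsilon$, according as $s$ is less than, equal to or greater than $m+\alpha$. This gives $\gamma_2$. Assumption D holds by Lemma 3.

*Kernel (B).* On $S_j$ we have $\hat K\ge cN^{-4}$. Moreover, $\hat K\asymp N^{-4}$ within distance $1/8$ of the points $\pm n^2$, and $\hat K\asymp N^{-2}$ at distance more than $1/4$ from them. For large $j$, the number of these points in $S_j$ is of order $N^{1/2}$. Therefore

$$M_j(\tau)\asymp N\min\{1,\tau^2N^4\}+N^{1/2}\min\{1,\tau^2N^8\}.\tag{16}$$

For bounded $j$, both sides of (16) are of order $\min\{1,\tau^2\}$, so (16) holds for all $j$.

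Thus $v_j\le C\varepsilon N^{17/4}$, with a matching lower bound when $\varepsilon N^4\le1$. It follows that $H(q,1)\asymp\varepsilon^{\gamma(q)}$. For $s=q+1/2$, the sum in (15) is of order

$$\sum_j\Big[\min\{N^{-2q},\varepsilon^2N^5\}+\min\{N^{-2q-1/2},\varepsilon^2N^{17/2}\}\Big]\asymp\varepsilon^{2\gamma_2(q)}.$$

We next verify Assumption D. By (16) and the bounds on $\hat K$,

$$0\le\hat r_j(\lambda)\le\frac CN\,\beta\Big(\frac\lambda{8N}\Big)+\frac C{\sqrt N}\sum_{n\le2\sqrt N}\ \sum_\pm\beta\Big(\frac{\lambda\pm n^2}2\Big).\tag{17}$$

The quantity $\|r_j\|_6^6=\|\hat r_j*\hat r_j*\hat r_j\|_2^2$ can only increase when $\hat r_j$ is replaced by this majorant.

The inverse transform of the first term in (17) has $L_6$ norm $CN^{-1/6}$. That of the second is a fixed Schwartz function multiplied by $N^{-1/2}\sum_{n\le2\sqrt N}\cos(2\pi n^2t)$. We use the classical mean value estimate

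$$\int_0^1\Big|\sum_{n\le X}e^{2\pi in^2t}\Big|^6\mathrm dt\le CX^4$$

(see Bourgain 1989). Summing over unit intervals shows that the second term also contributes at most $CN^{-1/6}$. Hence $\|r_j\|_6^6\le C/N$, and Assumption D holds with $k=6$.

*Conclusion for both kernels.* The Hölder exponent and the upper bound for $T_{\Lambda_0}$ follow from (7) and Theorem 1. For $p=\infty$, the lower bound is the minimax bound.

For $p<\infty$, take $k>p$ in Assumption D and any $s'>q$. By Theorem 3(c), $T$ has risk at least $c\varepsilon^{\gamma(q')}$ on $W_p^s(1)$ or on $W_\infty^{s'}(1)$, where $q<q'<s'$. Since $\gamma(q')<\gamma(s')$, the hypothesis on $T$ excludes the second possibility for small $\varepsilon$. Letting $s'\downarrow q$ completes the proof. □

### 4.6. Proof of Theorem 5

Integrating the bound in Assumption Z gives $M_j(\tau)\le CN^a\tau$. By (8), for $s>a$,

$$\mathcal R^*(W_2^s(L))^2\le C\sum_jL^2N^{-2s}M_j(\varepsilon N^s/L)\le C\varepsilon L .$$

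Taking $L=\sqrt\varepsilon$ proves the first assertion.

Fix $j$ with $\lambda_0\in S_j$. Let $\zeta\ge0$ be smooth, positive at $\lambda_0$, and supported in a small neighbourhood of $\lambda_0$ on which $\hat\theta_j\ge1/4$. Define $g$ by letting $\hat g$ be the probability density proportional to

$$\big(\zeta(\lambda)+\zeta(-\lambda)\big)\,1\{|\hat K(\lambda)|\le\varepsilon\}.$$

The integral of this expression is of order $\varepsilon$, and $w\ge1/2$ on its support. Hence

$$\|g\|_\infty=1,\qquad\langle g,\theta_j\rangle\ge1/4,\qquad\sigma^*(g)\le C\varepsilon^{-1/2}.$$

After a rotation, the level sets $\{\hat K=x\}$ near $\lambda_0$ are graphs $\lambda_m=\Phi(\lambda',x)$, where $\Phi$ is smooth and $|\partial_1^2\Phi|\ge c$. In these coordinates, $g(t)$ is the real part of an average over $|x|\le\varepsilon$ of integrals

$$\int e^{2\pi i(t'\cdot\lambda'+t_m\Phi(\lambda',x))}\,\omega(\lambda',x)\,\mathrm d\lambda'.$$

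The amplitudes $\omega$ have a common compact support and uniformly bounded derivatives.

Let $\delta>0$ be a small constant. If $|t_m|\le\delta|t|$, the phase has gradient at least $c|t|$, and integration by parts gives $O(|t|^{-1})$. Otherwise its second derivative in $\lambda_1$ has modulus at least $c|t|$, and van der Corput's lemma gives $O(|t|^{-1/2})$ (Stein 1993, Chapter VIII).

Hence $|g(t)|\le C(1+|t|)^{-1/2}$ and $|\{|g|>\eta\}|\le C\eta^{-2m}$. Lemma 5 gives $b_j(u)\ge c\Lambda^{-2m}$ for $u\le c\sqrt\varepsilon$. Since $j$ is fixed,

$$\psi_\Lambda(s,2,\sqrt\varepsilon)\ge c\Lambda^{-m}\sqrt\varepsilon .$$

Corollary 1(b) completes the proof. □

### 4.7. Proof of Theorem 6

*A decomposition.* We claim that for each $j\le J$ one can write $\theta_j=\sum_{i=1}^n\vartheta_i$, with $n\le C\ell^{3m}$ and

$$0\le\hat\vartheta_i\le1,\qquad\|\vartheta_i\|_1\le C,\qquad\sup_{\operatorname{supp}\hat\vartheta_i}w\le C\inf_{\operatorname{supp}\hat\vartheta_i}w.\tag{18}$$

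Consider one frequency coordinate $x$, with exponent $\nu$ in Assumption P. Let $a_k(x)=\hat\theta_k(4x)$, using the one-dimensional versions of $\chi$ and $\theta_k$. Then $|x|\le3/8$ on the support of $a_0$, and $|x|\asymp2^k$ on the support of $a_k$ for $k\ge1$. If $\nu=0$, we use the partition of unity $\{a_k\}$.

If $\nu>0$, let $I=\lceil\nu^{-1}\log_2(1/\varepsilon)\rceil$ and

$$P_0=1,\qquad P_i(x)=\sum_{z\in\mathbb Z}\chi\big(2^{i+1}(x-z)\big)\quad(i\ge1).$$

Put $d_i=P_i-P_{i+1}$ for $i<I$, and $d_I=P_I$. These functions are even, non-negative and sum to one. We have $\operatorname{dist}(x,\mathbb Z)\asymp2^{-i}$ on the support of $d_i$ for $i<I$, and $\operatorname{dist}(x,\mathbb Z)\le2^{-I}$ on the support of $d_I$. We use the partition formed by $a_0$ and the products $a_kd_i$ with $k\ge1$ and $0\le i\le I$.

For $i\ge1$, the Fourier coefficients of $P_i$ are $2^{-i-1}\hat\chi(2^{-i-1}z)$, $z\in\mathbb Z$. Their absolute sum is bounded uniformly in $i$. So every member of the partition is the transform of a measure of uniformly bounded total variation.

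Take tensor products of the $m$ partitions, multiply by $\hat\theta_j$, and discard the zero terms. Only $k\le J+4$ can occur, so there are at most $C\ell^{3m}$ terms. The first two properties in (18) follow.

If a term contains a factor $d_I$, then $|\hat K|\le C\varepsilon$ and $w\asymp1$ on its support. Otherwise $|\hat K|$ varies by a bounded factor there, and so does $w$. This proves (18).

*Comparison with the minimax risk.* Write $R=\mathcal R^*(W_p^s(L))$ and $\mu_i=\int\hat\vartheta_i=\|\vartheta_i\|_\infty$. Let $g_i=\vartheta_i/\mu_i$. By (18) and $\int\hat\vartheta_i^2\le\mu_i$,

$$g_i(0)=1,\qquad\|g_i\|_p\le C\mu_i^{-1/p},\qquad\sigma^*(g_i)\,\sigma(\vartheta_i)\le C.$$

Applying (4) and (10) to a multiple of $g_i$ gives

$$\min\{\sigma(\vartheta_i),\ L2^{-js}\mu_i^{1/p}\}\le C_4R .$$

Let $\rho$ be the sum of those $\vartheta_i$ for which $\sigma(\vartheta_i)>C_4R$. Then

$$\|\rho\|_1\le Cn\le\Lambda,\qquad\sigma(\theta_j-\rho)\le C_4nR,\qquad L2^{-js}\|\rho\|_\infty^{1/p}\le C_4nR .$$

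So the inequality in (5) holds with $u=C\ell^{3m}R$ for all $j\le J$. It also holds for $j>J$, by (3), (11) and $2^{-Jq}\le C\varepsilon$. Hence $\psi_\Lambda\le C\ell^{3m}R$, and Theorem 1 gives the result. □
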